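# A tight analysis of Max-Win in Perceptron-based all-pair online learning when classes arrive late

Claude

*Autonomous unpublished manuscript*

## Abstract

Supeesun and Fakcharoenphol proved that their all-pair Perceptron with linear scoring makes the same predictions as the multi-vector Perceptron, assuming that all classes are known at the start. They left the analysis of Max-Win scoring open. We ask what happens if each class is added only when it is first seen, and we give two results.

The first determines the worst case of Max-Win. Let $C$ be the usual mistake bound of the multi-vector method on separable data. With $k$ classes, Max-Win always converges, but its worst-case number of mistakes is $2^{\pm O(k)}C^{k/2}$. Against a classifier with large hinge loss $L$, the usual excess of order $\sqrt L$ becomes $L^{1-2^{1-k}}$. Both are cases of one importance weighted bound, which is tight up to a factor $2^{O(k)}$. The lower bound holds for every rule that predicts a class whenever it wins all of its pairwise comparisons.

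The second result is that linear scoring loses only a factor of $(\frac12+o(1))\ln k$, and that this is also tight. A different initialization of new classes removes both losses.

## 1 Introduction

A classifier that learns while it operates often does not know its classes in advance. The standard multiclass Perceptron, called the *multi-vector method*, is not troubled by this. It gives a new class the zero vector, and its mistake bound stays the same [6].

Another common approach keeps a classifier for each pair of classes and lets these classifiers vote. The relative merits of the two approaches have long been debated [2, 15]. Supeesun and Fakcharoenphol [16] defined an online *all-pair method* and proved that it is equivalent to the multi-vector method when the pairwise scores are added up. They report that counting pairwise wins instead, as Max-Win does, performs about equally well, but they have no analysis of it. To simplify the presentation, they fix the set of classes in advance.

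This paper asks whether that simplification is harmless. With a fixed set of classes, a short argument shows that Max-Win is also equivalent to the multi-vector method. When new pairs start from zero as their classes appear, the three algorithms separate. On separable data their worst-case mistake bounds are
$$C,\qquad \left(\tfrac12+o(1)\right)C\ln k,\qquad 2^{\pm O(k)}\,C^{k/2}$$
for the multi-vector method, linear scoring, and Max-Win, respectively.

The explanation involves importance weights, the other subject of [16], even if the examples are unweighted. Under linear scoring, the current number of classes acts as an importance weight. Under Max-Win, the norm of everything learned before a class arrives takes the place of the largest weight $c_{max}$. The right bound for Max-Win is therefore the bound of [16] composed with itself once for each additional class. (See Theorem 3.)

Our main work is to show that this composition really occurs. (See Theorem 4.) We find six examples that are all misclassified, each by a class that wins all of its comparisons, and whose updates cancel. Repeating slightly perturbed copies of them enlarges the weight vectors, and the next class to arrive lets us do the same on a larger scale.

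### 1.1 Organization

Section 2 gives the definitions and earlier results, and Section 2.4 states our theorems. Section 3 treats voting rules, with the upper bound in Section 3.2 and the lower bound in Section 3.3. Section 4 treats linear scoring. Section 5 discusses the scope of the lower bound.

## 2 Problem setting

In round $t$ the learner sees $\mathbf x_t\in\mathbb R^n$ and predicts a class $\hat y_t$ among those seen so far. It is then told the true class $y_t$ and a weight $c_t\in[0,c_{max}]$. If $y_t$ is new, we say that it *arrives*. Such a round costs nothing and causes no update. Any other round with $\hat y_t\neq y_t$ is a *mistake*. We write $M$ for the total weight of the mistakes.

Number the classes $1,\dots,k$ in order of arrival, where $k\ge2$. *Stage $j$* consists of the rounds after class $j$ arrives and before the next class does. Stage 1 contains no mistakes.

The weighted hinge loss of $U=(\mathbf u^1,\dots,\mathbf u^k)$ is
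$$\ell_t(U)=c_t\Big(1-\langle\mathbf u^{y_t},\mathbf x_t\rangle+\max_{r\ne y_t}\langle\mathbf u^r,\mathbf x_t\rangle\Big)_+ .$$
Let $R=\max_t\|\mathbf x_t\|$ and $\|U\|^2=\sum_r\|\mathbf u^r\|^2$. The input is an *$(L,C)$-sequence* if some $U$ satisfies
$$\sum_t\ell_t(U)\le L\qquad\text{and}\qquad 2R^2\|U\|^2\le C .$$
In [16], the hinge loss ignores arrival rounds and unseen classes. Our theorems also hold for that smaller loss, since the upper bounds use only the term $r=\hat y_t$ in mistake rounds.

### 2.1 The multi-vector and all-pair methods

The multi-vector method (MV) keeps a vector $\mathbf w^r$ for each class, initially zero, and predicts a class maximizing $\langle\mathbf w^r,\mathbf x_t\rangle$. After a mistake it performs
$$\mathbf w^{y_t}\leftarrow\mathbf w^{y_t}+c_t\mathbf x_t,\qquad \mathbf w^{\hat y_t}\leftarrow\mathbf w^{\hat y_t}-c_t\mathbf x_t. \tag{1}$$

The all-pair method (AP) of [16] keeps a vector $\mathbf w^{rs}=-\mathbf w^{sr}$ for each pair of classes. We create this vector, equal to zero, when the later of the two classes arrives. After a mistake, AP performs
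$$\mathbf w^{y_ts}\leftarrow\mathbf w^{y_ts}+c_t\mathbf x_t\quad(s\ne y_t),\qquad \mathbf w^{\hat y_ts}\leftarrow\mathbf w^{\hat y_ts}-c_t\mathbf x_t\quad(s\ne\hat y_t), \tag{2}$$
where $s$ ranges over the classes seen so far. In particular, $\mathbf w^{y_t\hat y_t}$ gains $2c_t\mathbf x_t$.

With *linear scoring*, AP predicts a class maximizing $\sum_{s\ne r}\langle\mathbf w^{rs},\mathbf x_t\rangle$. Here and in MV, ties go to the earliest class.

### 2.2 Voting rules

For $r<s$, class $r$ *beats* $s$ if $\langle\mathbf w^{rs},\mathbf x_t\rangle\ge0$, and otherwise $s$ beats $r$.

A *Condorcet rule* predicts the class that beats all others whenever there is one. In other rounds it may do anything, using the scores, the history, or random bits.

A *top-cycle rule* always predicts a class from which every other class can be reached by a chain of wins. Every top-cycle rule is a Condorcet rule.

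Max-Win [7] predicts a class with the most wins. Such a class reaches every other in at most two steps [12], so Max-Win is a top-cycle rule however it breaks ties between vote counts. Elimination schemes such as the decision DAG [14] and the adaptive DAG [11] are also top-cycle rules.

### 2.3 Previous work

The multi-vector method is classical [5, 1]. Fink, Shalev-Shwartz, Singer, and Ullman [6] analyze it for a growing set of classes, using a bound of Gentile [8]. The extension to weights is from [16].

**Theorem 1 ([6, 8, 16])** *On every $(L,C)$-sequence, MV has $M\le L+c_{max}C+\sqrt{c_{max}LC}$.*

The result closest to ours is the following.

**Theorem 2 ([16])** *If all classes are present from the start and all vectors start at zero, then AP with linear scoring and MV make the same predictions.*

Other work on pairwise classification addresses different questions. Loza Mencía and Fürnkranz [13] train a separate Perceptron for each pair. Guruganesh, Liu, Schneider, and Wang [9] combine separate pairwise learners through a linear program, losing a factor $O(k^2)$. Daniely, Sabato, and Shalev-Shwartz [2] compare the hypothesis classes of the two approaches. Diakonikolas, Iakovidis, and Ma [4] use Max-Win hypotheses for robust learning under Gaussian data. We know of no earlier bound for update (2) with voting, or with classes that arrive late.

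We borrow three ideas. Within one stage, our upper bound follows the textbook analysis of the Perceptron with a margin [5]. Writing pairwise scores as differences of class scores plus an inconsistent remainder is standard in ranking [10]. Our six examples are modeled on the "money pump" argument against cyclic preferences [3].

### 2.4 Our results

**1. Matching bounds for voting rules.** Define
$$\Phi(b)=b\sqrt C+\sqrt{bL},\qquad \beta_1=c_{max},\qquad \beta_j=\Phi(\beta_{j-1}).$$
In this notation, Theorem 1 says that $M\le L+\sqrt C\,\beta_2$.

**Theorem 3** *Let $C\ge1$. On every $(L,C)$-sequence with $k$ classes, AP with any top-cycle rule has*
$$M\le L+4^{k-2}\sqrt C\,\beta_k .$$

**Theorem 4** *There is an absolute constant $A>1$ with the following property. For all $k\ge2$, $C\ge Ak$, $L\ge0$ and $c_{max}>0$, there is an $(L,C)$-sequence in $\mathbb R^{4k}$ with $k$ classes and all weights equal to $c_{max}$, on which AP with every Condorcet rule has*
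$$M\ge L+A^{-k}\sqrt C\,\beta_k .$$

For unit weights, these theorems have two simple cases.

* If $L=0$, then $\sqrt C\beta_k=C^{k/2}$. Thus three classes already give order $C^{3/2}$ mistakes, and $k=\lfloor C/A\rfloor$ classes give $2^{\Theta(C\log C)}$.
* If $k$ and $C$ are fixed and $L\to\infty$, then $\beta_k\sim L^{1-2^{1-k}}$. The worst-case excess $M-L$ has order $L^{1/2},L^{3/4},L^{7/8},\dots$ for $k=2,3,4,\dots$

**2. Matching bounds for linear scoring.** Let $\lambda_k=1+\sum_{j=3}^k\frac1{2j-1}$.

**Theorem 5** *On every $(L,C)$-sequence with $k$ classes, AP with linear scoring has*
$$M\le L+\lambda_kc_{max}C+\sqrt{\lambda_kc_{max}LC}.$$
*For $C\ge8k$, there is a $(0,C)$-sequence with $k$ classes and unit weights on which*
$$M\ge(C-6k)\sum_{j=3}^k\frac1{2j}-k .$$

Hence the worst case on separable data with unit weights is $(\frac12+o(1))C\ln k$ as $k$ and $C/k$ tend to infinity.

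Section 3.1 also shows how to initialize new pairs so that all of these rules become equivalent to MV.

## 3 Voting rules

### 3.1 The pair vectors

During a run of AP, let $\mathbf w^r$ denote the vector obtained by applying (1) on the mistakes of AP. These vectors are used only in the analysis. They sum to zero, and $\mathbf w^s=\mathbf 0$ when class $s$ arrives. Let $\mathbf w^r_{(j)}$ be the value of $\mathbf w^r$ at the end of stage $j$.

**Lemma 1** *For $r<s$, at all times after the arrival of $s$,*
$$\mathbf w^{rs}=\mathbf w^r-\mathbf w^s-\mathbf w^r_{(s-1)} .$$

**Proof:** Both sides are zero when $s$ arrives. At each mistake, (2) changes $\mathbf w^{rs}$ by exactly the amount that (1) changes $\mathbf w^r-\mathbf w^s$. ∎

The last term is the only obstacle to equivalence.

**Lemma 2** *Suppose that all classes are present from the start with zero vectors, or that the arrival of each class $j\ge2$ is handled by setting*
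$$\mathbf w^{rj}\leftarrow\frac1{j-1}\sum_{s<j,\ s\ne r}\mathbf w^{rs}\qquad(r<j). \tag{3}$$
*Then AP makes the same predictions as MV, under linear scoring and under every Condorcet rule.*

**Proof:** The identity $\mathbf w^{rs}=\mathbf w^r-\mathbf w^s$ holds initially and is preserved by updates. It is also preserved by (3), whose right side equals $\mathbf w^r$ because the class vectors sum to zero. Hence the earliest maximizer of $\langle\mathbf w^r,\mathbf x_t\rangle$ beats every other class. Moreover, with $j$ classes present, the linear score of $r$ is $j\langle\mathbf w^r,\mathbf x_t\rangle$. The claim follows by induction on $t$. ∎

From now on, new pairs start at zero.

### 3.2 The upper bound

Multiplying the instances of a run by a positive number, and dividing $U$ by the same number, changes no comparison and no hinge loss. So, apart from the trivial case $R=0$, we may assume that $2R^2=1$ and $\|U\|\le\sqrt C$.

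For a mistake round, let $X_t$ be the $k$-tuple with $\mathbf x_t$ in position $y_t$, with $-\mathbf x_t$ in position $\hat y_t$, and with zeros elsewhere. Then
$$\|X_t\|\le1,\qquad c_t\langle U,X_t\rangle\ge c_t-\ell_t(U). \tag{4}$$

**Proof of Theorem 3:** Let $W=(\mathbf w^1,\dots,\mathbf w^k)$, so that a mistake adds $c_tX_t$ to $W$. Let $B_j$ be the value of $\|W\|$ at the end of stage $j$, and put
$$D_j=c_{max}+3\sum_{i<j}B_i .$$
Since $B_1=0$, we have $D_2=c_{max}$.

Consider a mistake in stage $j$, and take a chain of wins from $\hat y_t$ to $y_t$ with no repeated class. If $r$ beats $r'$ and $s=\max\{r,r'\}$, then Lemma 1 gives
$$\langle\mathbf w^{r'}-\mathbf w^r,\mathbf x_t\rangle\le RB_{s-1}.$$
Each class lies on at most two links of the chain. Summing over the links gives $\langle W,X_t\rangle\le\sqrt2\sum_{i<j}B_i$. The mistake therefore increases $\|W\|^2$ by at most $c_tD_j$.

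Let $M_{\le j}$ be the weight of the mistakes up to the end of stage $j$. The numbers $D_j$ are nondecreasing, so $B_j^2\le D_jM_{\le j}$. Summing (4) gives
$$M_{\le j}\le L+\sqrt C\,B_j. \tag{5}$$
Thus $B_j^2\le D_jL+D_j\sqrt C\,B_j$, which implies $B_j\le\Phi(D_j)$. As $C\ge1$, it follows that
$$D_{j+1}=D_j+3B_j\le4\Phi(D_j).$$

The function $\Phi$ is increasing, and $\Phi(ab)\le a\Phi(b)$ for $a\ge1$. By induction, $D_j\le4^{j-2}\beta_{j-1}$. Hence $B_k\le4^{k-2}\beta_k$, and (5) completes the proof. ∎

### 3.3 The lower bound

Multiplying all weights by a constant changes no comparison, and it multiplies $M$, $L$ and $\beta_k$ by that constant. We therefore take all weights to be 1.

We use orthonormal vectors $\mathbf g,\mathbf h,\mathbf f_1,\dots,\mathbf f_k,\mathbf m_3,\dots,\mathbf m_k$, together with planes $E_2,\dots,E_k$ orthogonal to these vectors and to each other. This takes $4k-2$ dimensions. Class $j$ arrives with the instance $\mathbf f_j$, and stage 1 is empty. Neither $E_j$ nor $\mathbf m_j$ is used before stage $j$.

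Identify $E_j$ with the triples of real numbers that sum to zero, written $[\cdot,\cdot,\cdot]_j$, and set
$$\mathbf z^1_j=[2,1,-3]_j,\qquad \mathbf z^2_j=[1,2,-3]_j .$$
We say that stage $j$ *ends with strength $b$* if, at its end,
$$\langle\mathbf w^{is},\mathbf z^i_j\rangle\ge b\quad\text{and}\quad|\langle\mathbf w^{is},\mathbf g\rangle|\le10b\qquad\text{for all } i\in\{1,2\},\ s\le j,\ s\ne i. \tag{6}$$
In the next stage, putting $\mathbf z_j^i$ into an instance will make class $i$ beat all the other old classes.

Stage 2 is an ordinary slow run of the Perceptron.

**Lemma 3** *Let $0<\eta\le1$. Stage 2 can be made to consist of $T\le1/\eta^2$ mistakes and to end with strength $2\eta T\ge1/(3\eta)$.*

**Proof:** Let $T=\lceil1/(6\eta^2)\rceil$ and $\mathbf v=\eta(\mathbf g+[1,-1,0]_2)$, so that $\|\mathbf v\|^2=3\eta^2$. All examples have label 2. The first instance is $-\mathbf h/2-\mathbf v$. Class 1 wins the tie, and $\mathbf w^{12}$ becomes $\mathbf h+2\mathbf v$.

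Suppose that after $i<T$ mistakes we have $\mathbf w^{12}=\epsilon\mathbf h+2i\mathbf v$ with $\epsilon=\pm1$. Present $\epsilon\mathbf h-\mathbf v$. Its score is $1-6i\eta^2>0$, so this is a mistake, and $\mathbf w^{12}$ becomes $-\epsilon\mathbf h+2(i+1)\mathbf v$. After $T$ mistakes, (6) holds with $b=2\eta T$. ∎

The main step is that each further class multiplies the strength.

**Lemma 4** *Let $j\ge3$ and $0<\eta\le1/128$, and suppose that stage $j-1$ ends with strength $b\ge4000$. There are $T$ examples for stage $j$, all of them mistakes under every Condorcet rule, after which the stage ends with a strength $b'$ satisfying*
$$b'\ge\frac b{64\eta},\qquad \frac{b'}\eta\le T\le\frac b{\eta^2}.$$

**Proof:** Attach the three coordinates of $E_j$ to the classes $1,2,j$. For $r\in\{1,2,j\}$, let $\mathbf a_r\in E_j$ have $2/3$ in coordinate $r$ and $-1/3$ in the other two. Then $\langle\mathbf a_r,\boldsymbol\xi\rangle=\xi_r$ for every $\boldsymbol\xi\in E_j$. Put
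$$\kappa_1=1,\quad\kappa_2=-1,\quad\kappa_j=0,\qquad\mathbf d_r=\mathbf a_r+\kappa_r\mathbf g .$$
The $\mathbf a_r$ sum to zero, and so do the $\mathbf d_r$. We abbreviate $\mathbf z^i_{j-1}$ to $\mathbf z^i$.

Every example of the stage has a label $y\in\{1,2,j\}$ and an instance of the form
$$\mathbf x=\mathbf q+\mathbf z+\mathbf m_j+\eta\,\mathbf d_y,\qquad\mathbf q\in E_j,\quad\mathbf z\in E_{j-1}. \tag{7}$$

Let $\bar{\mathbf w}^{rs}$ be the pair vectors at the start of the stage, and let $\mathbf p^r$ be the change in $\mathbf w^r$ since then. We have
$$\mathbf w^{rs}=\bar{\mathbf w}^{rs}+\mathbf p^r-\mathbf p^s,\qquad\bar{\mathbf w}^{rj}=\mathbf 0 .$$
Only classes $1,2,j$ will be predicted, so $\mathbf p^s=\mathbf 0$ for all other $s$. The vectors $\bar{\mathbf w}^{rs}$ are orthogonal to $E_j$ and $\mathbf m_j$. Hence, if $\mathbf z=\mathbf z^i$ in (7), then (6) gives
$$\langle\bar{\mathbf w}^{is},\mathbf x\rangle\ge b-10\eta b\ge3b/4\qquad(s<j,\ s\ne i). \tag{8}$$

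*Two opening examples.* The first example, $\mathbf x'$, has $\mathbf q=-1000\mathbf a_1$, $\mathbf z=\mathbf z^1$ and label 2. Class 1 beats the other old classes by (8), and it wins the tie with $j$. So class 1 is predicted.

The second, $\mathbf x''$, has $\mathbf q=1000\mathbf a_j$, $\mathbf z=\mathbf z^2$ and label $j$. In both instances, the part other than $\mathbf q$ has norm at most 6. Since $\langle\mathbf a_1,\mathbf a_j\rangle=-1/3$,
$$\langle\mathbf x',\mathbf x''\rangle\ge10^6/3-12000-36>0 .$$
At this point $\mathbf p^2=\mathbf x'$ and $\mathbf p^1=-\mathbf x'$. Together with (8), this shows that class 2 beats all others. After the second mistake,
$$\|\mathbf p^r-1000\mathbf a_r\|\le12\qquad(r\in\{1,2,j\}).$$

*Passes of six examples.* Suppose that $N\ge0$ passes have been completed, and put
$$\sigma=1000+3\eta N,\qquad\mu=\min\{\sigma,\,b/4\}.$$
If $\sigma>b/(32\eta)$, the stage ends. Otherwise we present the following six examples, taking $\mathbf q=(\mu/\sigma)\boldsymbol\xi$ in (7).

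| Row | $\boldsymbol\xi$ | $\mathbf z$ | Label | Claimed prediction |
|---|---|---|---|---|
| 1 | $[2,0,-2]_j$ | $\mathbf z^2$ | $1$ | $2$ |
| 2 | $[0,2,-2]_j$ | $\mathbf z^1$ | $2$ | $1$ |
| 3 | $[-1,0,1]_j$ | $2\mathbf z^2-\mathbf z^1$ | $2$ | $j$ |
| 4 | $[-3,2,1]_j$ | $\mathbf z^2$ | $j$ | $2$ |
| 5 | $[2,-3,1]_j$ | $\mathbf z^1$ | $j$ | $1$ |
| 6 | $[0,-1,1]_j$ | $2\mathbf z^1-\mathbf z^2$ | $1$ | $j$ |

Each instance has norm at most $\sqrt{14+18+1}+2\eta\le6$.

We first compute the effect of a pass with the claimed predictions. Leave out the terms $\eta\mathbf d_y$ for a moment. Then row 1 minus row 2, row 3 minus row 4, and row 5 minus row 6 all equal
$$(\mu/\sigma)[2,-2,0]_j+\mathbf z^2-\mathbf z^1 .$$
The three pairs of mistakes move this vector from $\mathbf p^2$ to $\mathbf p^1$, from $\mathbf p^j$ to $\mathbf p^2$, and from $\mathbf p^1$ to $\mathbf p^j$. These transfers cancel.

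Now consider the terms $\eta\mathbf d_y$. Each class $r\in\{1,2,j\}$ is the label twice, and it is predicted once for each of the other two labels. So the pass adds exactly
$$2\eta\mathbf d_r-\eta\sum_{y\ne r}\mathbf d_y=3\eta\mathbf d_r$$
to $\mathbf p^r$.

*The predictions are as claimed.* Assume this for all earlier rounds of the stage. Each class is updated in four rows of a pass. Therefore, in the current round,
$$\mathbf p^r=\sigma\mathbf a_r+(\sigma-1000)\kappa_r\mathbf g+\mathbf e^r,\qquad\|\mathbf e^r\|\le12+4\cdot6=36, \tag{9}$$
for $r\in\{1,2,j\}$. We have $\mu\ge1000$ and $2\eta\sigma\le\min\{\sigma/4,\,b/16\}=\mu/4$. It follows that
$$|\langle\mathbf p^r,\mathbf x\rangle-\mu\xi_r|\le2\eta\sigma+216<\mu/2. \tag{10}$$
Set $\xi_s=0$ for $s\notin\{1,2,j\}$, so that (10) holds for every class.

In rows 3 and 6, we have $\xi_j\ge\xi_s+1$ for all $s\ne j$. By (10), class $j$ beats all others.

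In each remaining row, let $i\in\{1,2\}$ be the claimed prediction. The table gives $\xi_i\ge\xi_j+1$, so $i$ beats $j$. It also gives $\mathbf z=\mathbf z^i$ and $\xi_i-\xi_s\ge-2$ for all $s$. By (8) and (10), for $s<j$ with $s\ne i$,
$$\langle\mathbf w^{is},\mathbf x\rangle>3b/4-3\mu\ge0 .$$
Thus $i$ beats all others, and the induction is complete.

*The final strength.* At the end, $\sigma>b/(32\eta)\ge4b$. Put $b'=\sigma/2$, so that $b'\ge b/(64\eta)\ge2b$. No pass is in progress, so (9) holds with $\|\mathbf e^r\|\le12$. Also $\|\mathbf z^i_j\|\le4$. For $i\in\{1,2\}$ and $s\ne i$, we obtain
$$\langle\mathbf w^{is},\mathbf z^i_j\rangle=\langle\mathbf p^i-\mathbf p^s,\mathbf z^i_j\rangle\ge\sigma-96\ge b'$$
and
$$|\langle\mathbf w^{is},\mathbf g\rangle|\le10b+2\sigma+24\le10b' .$$
This is (6).

Finally, $T=2+6N$, so $\eta T\ge2(\sigma-1000)\ge b'$. The stopping rule gives $3\eta N\le b/(32\eta)$, and hence $T\le2+b/(16\eta^2)\le b/\eta^2$. ∎

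It remains to choose $\eta$ for each stage and to exhibit a good fixed classifier.

**Proof of Theorem 4:** Let $\rho=\sqrt C/5000$. If $A$ is large enough, then $\rho\ge12000$ and $\rho^2\ge k$. Set $b_1=1$. For $j=2,\dots,k$, build stage $j$ by Lemma 3 or Lemma 4, with the parameter $\eta_j$ given by
$$\frac1{\eta_j}=\max\Big\{\rho,\ \sqrt{\frac L{k\,b_{j-1}}}\Big\}.$$
Let $T_j$ be the length of the stage and $b_j$ its final strength. Lemma 3 gives $b_2\ge4000$ and the strengths increase, so Lemma 4 always applies. For every $j\ge2$,
$$b_j\ge\frac{b_{j-1}}{64\eta_j},\qquad\frac{b_j}{2\eta_j}\le T_j\le\frac{b_{j-1}}{\eta_j^2}. \tag{11}$$

Put $\theta_j=\rho\eta_j\le1$, and define $U$ by
$$\mathbf u^1=2\rho\mathbf g+\mathbf f_1,\qquad\mathbf u^2=-2\rho\mathbf g+\mathbf f_2,\qquad\mathbf u^j=\theta_j\mathbf m_j+\mathbf f_j\quad(j\ge3).$$
All instances have norm at most 1000, and $\|U\|^2\le8\rho^2+2k\le10\rho^2$. Hence $2R^2\|U\|^2\le C$.

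Arrival rounds have zero hinge loss. In stage $j\ge3$, an example with label $y$ gives the classes $1,2,j$ the scores
$$2\kappa_y\theta_j,\qquad-2\kappa_y\theta_j,\qquad\theta_j,$$
and gives every other class zero. So the true class leads by $\theta_j$. In stage 2 it leads by at least $2\theta_2$. The total hinge loss is therefore at most
$$L'=\sum_{j=2}^k(1-\theta_j)T_j .$$
If $\theta_j<1$, then the choice of $\eta_j$ and (11) give $T_j\le L/k$. Hence $L'\le L$.

Append $\lfloor L-L'\rfloor$ examples with instance $\mathbf 0$ and label 2. Each is a mistake and has hinge loss 1. The result is an $(L,C)$-sequence with
$$M\ge L-1+\sum_{j=2}^k\theta_jT_j\ge L-1+\rho b_k/2\ge L+\rho b_k/4. \tag{12}$$

Let $\delta=1/640000$. We claim that $b_j\ge\delta^{j-1}\beta_j/k$, which is clear for $j=1$. For the inductive step, put $\alpha=\delta^{j-2}/k\le1/k$. By (11),
$$b_j\ge\frac1{128}\Big(\rho b_{j-1}+\sqrt{Lb_{j-1}/k}\Big)\ge\frac\alpha{128}\Big(\rho\beta_{j-1}+\sqrt{L\beta_{j-1}}\Big)\ge\alpha\delta\beta_j .$$
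Substituting in (12) gives
$$M\ge L+\frac{\delta^{k-1}}{20000\,k}\sqrt C\,\beta_k,$$
which proves the theorem for a large enough $A$. ∎

## 4 Linear scoring

In this section we prove Theorem 5. Let $\mathbf v^r=\sum_{s\ne r}\mathbf w^{rs}$, so that the score of class $r$ is $\langle\mathbf v^r,\mathbf x_t\rangle$. An arrival leaves the old vectors $\mathbf v^r$ unchanged and gives the new class the zero vector.

As computed in [16], update (2) with $j$ classes adds $jc_t\mathbf x_t$ to $\mathbf v^{y_t}$, subtracts it from $\mathbf v^{\hat y_t}$, and leaves the others unchanged. Thus AP with linear scoring is MV run with the weight $jc_t$ in stage $j$.

### 4.1 The upper bound

Normalize as in Section 3.2, and let $V=(\mathbf v^1,\dots,\mathbf v^k)$. Let $M_j$ be the weight of the mistakes in stage $j$, and let $L_j$ be the hinge loss of $U$ on those rounds. Put
$$S_j=\sum_{i=2}^ji\,(M_i-L_i),\qquad Q_j=\sum_{i=2}^ji^2M_i .$$
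Every mistake has $\langle V,X_t\rangle\le0$. So at the end of stage $j$ we have $\|V\|^2\le c_{max}Q_j$, while (4) gives $\langle U,V\rangle\ge S_j$. Hence $S_j\le\sqrt{c_{max}CQ_j}$.

Let $q_j=1/j$ for $2\le j\le k$, and let $q_{k+1}=0$. Summation by parts gives
$$M-L\le\sum_{j=2}^k(q_j-q_{j+1})S_j,\qquad M=\sum_{j=2}^k(q_j^2-q_{j+1}^2)Q_j .$$
By the Cauchy–Schwarz inequality,
$$M-L\le\sqrt{c_{max}CM}\,\Big(\sum_{j=2}^k\frac{q_j-q_{j+1}}{q_j+q_{j+1}}\Big)^{1/2}=\sqrt{\lambda_kc_{max}CM}.$$
This implies $\sqrt M\le\sqrt L+\sqrt{\lambda_kc_{max}C}$. Substituting this into the right side proves the first part of Theorem 5. ∎

### 4.2 The lower bound

Define $\gamma>0$ by $\gamma^{-2}=C-6k\ge2k$. Class $j$ again arrives with the instance $\mathbf f_j$, and all other instances lie in a plane orthogonal to these. For $1/2\le|\xi|\le1$, to *play $\xi$* means to present $(\gamma,\xi)$ with label 1 if $\xi>0$, and $(-\gamma,-\xi)$ with label 2 if $\xi<0$.

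The classifier
$$\mathbf u^1=\big(\tfrac1{2\gamma},1\big)+\mathbf f_1,\qquad\mathbf u^2=\big(-\tfrac1{2\gamma},1\big)+\mathbf f_2,\qquad\mathbf u^j=\mathbf f_j\quad(j\ge3)$$
has zero hinge loss on all such examples, and
$$2R^2\|U\|^2\le2(1+\gamma^2)\big(\tfrac1{2\gamma^2}+k+2\big)\le\gamma^{-2}+2k+7\le C .$$

As long as $\mathbf v^2=-\mathbf v^1$ and the other score vectors are zero, only classes 1 and 2 are predicted, so this property persists. Write $\mathbf v^1=(a,p)$. Playing $\xi$ in stage $j$ is a mistake if $\gamma a+\xi p<0$, and a mistake adds $j(\gamma,\xi)$ to $\mathbf v^1$. We arrange that stage $j$ ends with
$$|p|=j/2,\qquad\gamma a\le(j-2)/2+j\gamma^2. \tag{13}$$

In stage 2, play $-1/2$ once. This is a mistake by the tie rule, and it gives $\mathbf v^1=(2\gamma,-1)$.

In stage $j\ge3$, keep playing as long as $\gamma a\le(j-2)/2$. This condition holds at the start of the stage, by (13) and $(j-1)\gamma^2\le1/2$. Give $\xi$ the sign opposite to that of $p$, with $|\xi|=1-\frac1{2j}$ the first time and $|\xi|=1$ afterwards.

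Then $|\xi p|>(j-2)/2$, so every play is a mistake. Each play leaves $|p|=j/2$ and raises $\gamma a$ by $j\gamma^2$, so (13) is maintained. The number of mistakes in the stage is at least
$$\frac{1/2-(j-1)\gamma^2}{j\gamma^2}\ge\frac1{2j\gamma^2}-1 .$$
Summing over $j$ proves the second part of Theorem 5. ∎

## 5 Remarks

**Soft votes do not help.** Consider the rule that maximizes $\sum_{s\ne r}\phi(\langle\mathbf w^{rs},\mathbf x_t\rangle)$, with ties going to the earliest class. Here $\phi$ is any odd nondecreasing function tending to 1 at infinity, such as $\tanh$. Theorem 4 extends to this rule.

Indeed, in our sequence the predicted class wins every comparison strictly, with two exceptions. In the first round of stage 2 and on the appended zero instances, all scores vanish and class 1 is predicted. In the first round of stage $j\ge3$, class $j$ ties with every class, while class 1 strictly beats the other old classes.

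Now multiply all instances by a large constant and divide $U$ by it, which preserves $L$ and $C$. In the second exceptional case, the total of class 1 approaches $j-2$, and every other total has limit at most $\max\{0,j-4\}$. In the ordinary rounds, the winner's total approaches $j-1$, and every other total has limit at most $j-3$. The sequence is finite, so a large enough constant reproduces all the predictions.

**Scope.** The lower bound concerns the shared update (2). If each pair is instead trained as a separate Perceptron, every mistake of a Condorcet rule is a mistake of some pair. On separable data this gives at most $\sum_{r<s}R^2\|\mathbf u^r-\mathbf u^s\|^2\le kC/2$ mistakes.

Our sequences are adversarially ordered, and the constant $A$ is large. We do not know whether rare classes can cause the same growth when the examples are drawn independently from a fixed distribution.
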